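\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\envy}{\mathsf{envy}}
\newcommand{\Envy}{\mathsf{Envy}}
\newcommand{\Tot}{\mathsf{TotalEnvy}}
\newcommand{\Mx}{\mathsf{MaxEnvy}}
\newcommand{\Occ}{H_{\mathrm{occ}}}
\newcommand{\Vac}{H_{\mathrm{vac}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ER}{\textsc{Envy Refinement}}
\newcommand{\Clique}{\textsc{Clique}}
\newcommand{\F}{\mathbb{F}}

\title{Fairness in Few Moves:\\ Faster Algorithms for Refining House Allocations}
\author{Claude}
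\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{house allocation}, each agent is given a single house. We ask whether the number of envious agents in a given allocation can be lowered by $k$ by moving at most $q$ agents. Hosseini, Roy and Sethia solve this problem in randomized time $O^*(3^{3q(d+1)})$ and deterministic time $O^*(2^{O(qd\log(qd))})$, where $d$ is the maximum degree of the preference graph. We solve it in randomized time $O^*((355d^3)^q)$ and deterministic time $O^*(2^{O(q)}d^{3q})$. The base of the exponential thus becomes polynomial in $d$, and we obtain polynomial bases for total and maximum envy too. Unless $\mathrm{FPT}=\mathrm{W[1]}$, no deterministic algorithm has base $d^{o(1)}$ (with a computable rate). We also relate the problem to clique detection in both directions. When agents may receive houses they do not rank, any exponent below $3$ yields a randomized clique algorithm that beats exhaustive search. Conversely, if $\kappa$-cliques in $\nu$-vertex graphs can be detected in time $\nu^{o(\kappa)}$, then for each fixed $d$ the base can be brought arbitrarily close to $1$.
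\end{abstract}

\section{Introduction}

A house allocation problem has $n$ agents with preferences over $m$ houses, and asks for one house per agent. It models the assignment of rooms, offices, public flats and other goods of which nobody needs two. An agent is \emph{envious} if she would rather have somebody else's house. Gan, Suksompong and Voudouris~\cite{GSV} decide in polynomial time whether envy can be avoided altogether. When it cannot, one may minimize the number of envious agents ($\Envy$), the sum of their envy ($\Tot$), or the largest envy of an agent ($\Mx$). Minimizing $\Envy$ is NP-hard even for binary preferences~\cite{KMS,MMS}.

Hosseini, Roy and Sethia~\cite{HRS} proposed to start from an allocation that is already in place and to move only a few agents. Their main theorem~\cite[Theorem~3.1]{HRS} states that one can decide whether $q$ moves suffice to lower $\Envy$ by $k$ in randomized time $O^*(3^{3q(d+1)})$, or in deterministic time $O^*(8^{qd\log(3q(d+1))})$.\footnote{The notation $O^*$ hides factors polynomial in the input size.} Here $d$ bounds both the number of houses an agent ranks and the number of agents who rank a house. We know of no later improvement. In these bounds, each additional move costs a factor exponential in $d$.

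\subsection{Our Contributions}

We show that a factor polynomial in $d$ is enough. We treat the \emph{closed} model, where every agent must receive a house she ranks, and the \emph{open} model, where she may receive any house. The algorithm of~\cite{HRS} moves agents along edges of the preference graph, as in the closed model. Our results hold in both models unless stated otherwise.

\paragraph{Faster Parameterized Algorithms.}
Our main result (Theorem~\ref{thm:main}) gives the following bounds, in polynomial space.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Hosseini et al.~\cite{HRS} & This paper\\
\midrule
Randomized & $O^*\big((27^{d+1})^q\big)$ & $O^*\big((355d^3)^q\big)$\\[2pt]
Deterministic & $O^*\big(8^{qd\log(3q(d+1))}\big)$ & $O^*\big(2^{O(q)}d^{3q}\big)$\\
\bottomrule
\end{tabular}
\end{center}
The randomized base is smaller for every $d\ge1$. For $d=10$ it falls from more than $5\cdot10^{15}$ to less than $4\cdot10^5$. The deterministic bound also loses the factor $\log q$ in the exponent. For $\Tot$ and $\Mx$ we obtain deterministic times $O^*(2^{O(q)}d^{2q})$ and $O^*(2^{O(q)}d^{4q})$ (Theorem~\ref{thm:other}).

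\paragraph{Limits.}
The problem is W[1]-hard in $q$ if only the agents' degrees, or only the houses' degrees, are bounded (Theorem~\ref{thm:w1}). Hence, unless $\mathrm{FPT}=\mathrm{W[1]}$, no deterministic algorithm has base $d^{o(1)}$ with a computable rate (Corollary~\ref{cor:base}). In the open model we also explain the exponent $3$: an algorithm with exponent $\gamma$ detects $\kappa$-cliques in $\nu$-vertex graphs in randomized time $\nu^{\gamma\kappa/3+O(\sqrt\kappa)}$ (Theorem~\ref{thm:three}). So $\gamma=3$ corresponds to exhaustive search. This is a barrier for elementary methods and not an impossibility result, since algebraic clique algorithms do beat exhaustive search~\cite{NP}.

\paragraph{Fixed Degree.}
For fixed $d$ we give a reduction in the opposite direction, to $\kappa$-\Clique{} on graphs with $2^{O(q/\kappa)}\cdot O(m)$ vertices (Theorem~\ref{thm:toclique}). If $\kappa$-\Clique{} can be solved in time $\nu^{o(\kappa)}$, this gives time $O^*((1+\varepsilon)^q)$ for all fixed $d$ and $\varepsilon>0$. This consequence is conditional: we do not prove its premise.

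\subsection{Additional Related Work}

Kamiyama et al.~\cite{KMS} and Madathil et al.~\cite{MMS} prove hardness of envy minimization without a budget on moves. Theorem~\ref{thm:w1} uses standard clique encodings in the same spirit. Bredereck et al.~\cite{BDI} study budgeted reallocation when agents hold bundles of goods.

Our algorithm keeps the outline of~\cite{HRS}, a random coloring followed by a knapsack computation. This is the random separation method of Cai, Chan and Chan~\cite{CCC}. Biased colorings and their derandomization by cover-free families are established tools; see Bshouty and Gabizon~\cite{BG}. Polynomial dependence of the base on the degree is known for fixed-cardinality graph problems~\cite{BEPT,KS}, and Fischer et al.~\cite{FKR} study the exponent for coverage problems. The new points in our algorithm are the small set of houses that has to be separated from a solution, and the treatment of agents who stay put or move to unranked houses.

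The parabolas in Theorem~\ref{thm:three} adapt the Reed--Solomon gadget of Karthik and Manurangsi~\cite{KM}. Theorem~\ref{thm:toclique} combines connected-set enumeration and greedy exchange, as in~\cite{BEPT,KS}, with the split-and-list method of Williams~\cite{Wil}. Hajiaghayi and Mittal~\cite{HM} recently used a fast clique algorithm to obtain subexponential algorithms for other problems. Several hypotheses customarily used for tight lower bounds, including the Exponential Time Hypothesis, were reported false in 2026; see~\cite{AV} and the account in~\cite{Fis}. We assume none of them.

\section{Preliminaries}

Write $[t]=\{1,\dots,t\}$. An instance has a set $N$ of $n$ agents and a set $H$ of $m\ge n$ houses. Agent $i$ ranks a list $L_i\subseteq H$ by a weak order $\succeq_i$. Unlisted houses are tied below all listed ones. The \emph{preference graph} joins $i$ to the houses of $L_i$, and $d\ge1$ bounds its maximum degree.

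\paragraph{Allocations.}
An allocation is an injective map $A:N\to H$. In the closed model, all allocations, including the initial one, must satisfy $A(i)\in L_i$ for every $i$. In the open model there is no such condition. Let $\dist(A,\hat A)$ be the number of agents with $A(i)\ne\hat A(i)$.\footnote{The budget is written $|A\,\Delta\,\hat A|\le q$ in~\cite{HRS}, whose algorithm counts reallocated agents, as we do. To count edges of the symmetric difference instead, replace $q$ by $\lfloor q/2\rfloor$.}

\paragraph{Fairness.}
Let $w_i(h,h')$ be $1$ if $h\succ_i h'$ and $0$ otherwise. For \emph{cardinal} preferences $v_i:H\to\mathbb Z_{\ge0}$, let $L_i=\{h:v_i(h)>0\}$ and $w_i(h,h')=\max\{v_i(h)-v_i(h'),0\}$. In both cases
\[
\envy_i(A)=\sum_{h\in A(N)}w_i(h,A(i)).
\]
Then $\Envy(A)$ counts the agents with $\envy_i(A)>0$, while $\Tot(A)$ and $\Mx(A)$ are the sum and the maximum of these values. The symbol $\bot$ stands for an unlisted house. Thus $w_i(h,h')\le w_i(h,\bot)$, with equality if $h'\notin L_i$, and $w_i(h,\cdot)=0$ if $h\notin L_i$.

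\paragraph{Problems.}
In \ER{} we are given an instance, an allocation $\hat A$, and positive integers $k$ and $q\le n$. We ask for an allocation $A$ with $\dist(A,\hat A)\le q$ and $\Envy(A)\le\Envy(\hat A)-k$. In $\kappa$-\Clique{} we ask whether a graph on $\nu$ vertices has $\kappa$ pairwise adjacent vertices. This problem is W[1]-hard in $\kappa$~\cite{DF}.

\section{Refining an Allocation: A Polynomial Base}\label{sec:alg}

We begin with the main theorem.

\begin{theorem}\label{thm:main}
In both models, \ER{} can be solved in polynomial space and in time $O^*((355d^3)^q)$ (randomized, with one-sided error) or $O^*(2^{O(q)}d^{3q})$ (deterministic).
\end{theorem}

\paragraph{Intuition and Challenges.}
A solution changes at most $2q$ houses. We want to color them red while leaving uncolored the other houses that interact with them. With a fair coin, each of the latter costs a constant factor in the success probability. With a coin that rarely shows red, they cost only $2^{O(q)}$ together, and each changed house costs a polynomial in $d$.

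Two difficulties remain. First, houses interact through agents who do not move, so a changed house may interact with about $d^2$ others. However, a single unchanged occupied house that such an agent prefers to her own keeps her envious whatever else happens. This lets us color occupied houses at rate about $1/d$, and only vacant ones at rate about $1/d^2$. Second, in the open model an agent may move to a distant part of the preference graph. We handle this by recording how many houses each part offers to, or needs from, the others.

\paragraph{Notations.}
Let $\Occ=\hat A(N)$, $\Vac=H\setminus\Occ$ and $K_i=L_i\cup\{\hat A(i)\}$. Consider an allocation with $\dist(A,\hat A)\le q$, and let $M$ be the set of agents who move. The \emph{footprint} of $A$ is $S=\hat A(M)\cup A(M)$. An occupied house can change hands only if its holder moves. Hence $S\cap\Occ=\hat A(M)$, and both $S\cap\Occ$ and $S\cap\Vac$ have at most $q$ houses.

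\begin{example}
Consider three agents, whose initial houses are shown in bold.
\[
1:\ y_1\succ\mathbf{x_1}\qquad\quad 2:\ y_2\succ\mathbf{x_2}\qquad\quad 3:\ x_1\succ x_2\succ\mathbf{z}
\]
Only agent $3$ is envious. Moving agent $1$ to $y_1$, or agent $2$ to $y_2$, does not help her, but doing both does. No edge joins the paths $(y_1,1,x_1)$ and $(y_2,2,x_2)$. So a minimal improving set of paths need not induce a connected subgraph, contrary to Lemma~3.7 of~\cite{HRS} as stated. Our proofs use no result of that paper, and our components take agents such as $3$ into account.
\end{example}

\paragraph{Overview of Algorithm~\ref{alg:main}.}
A round colors a set $R$ of houses red and divides $R$ into components that can be evaluated separately. It finds the cheapest ways of rearranging each component and combines them by dynamic programming. Throughout, $\rho_1=5d$ and $\rho_2=2d^2+d$.

\begin{algorithm}[ht]
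\caption{One round of the refinement algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Independently put each house of $\Occ$ in $R$ with probability $1/(\rho_1+1)$, and each house of $\Vac$ with probability $1/(\rho_2+1)$.
\State Compute the components of $R$ (Definition~\ref{def:scope}).
\For{each component $C$ with $n_C\le q$}
\State Find a cheapest active plan of each possible balance (Definition~\ref{def:plan}).
\EndFor
\State Find an admissible selection of plans of minimum value.
\State \Return the allocation given by Lemma~\ref{lem:plans}(a).
\end{algorithmic}
\end{algorithm}

\begin{definition}[Scopes and Components]\label{def:scope}
Let $R\subseteq H$. Agent $i$ is \emph{mobile} if $\hat A(i)\in R$. An immobile agent is \emph{stuck} if she prefers some house of $\Occ\setminus R$ to $\hat A(i)$. The \emph{scope} of $i$ is
\[
\sigma(i)=\begin{cases}
K_i\cap R&\text{if $i$ is mobile,}\\
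\emptyset&\text{if $i$ is stuck,}\\
\{h\in R:h\succ_i\hat A(i)\}&\text{otherwise.}
\end{cases}
\]
The \emph{components} of $R$ are the classes of the finest partition of $R$ in which no scope meets two classes.
\end{definition}

\paragraph{Separation of the Footprint.}
To isolate a footprint, few houses need to stay uncolored.

\begin{lemma}\label{lem:guard}
Let $S$ be the footprint of an allocation with $\dist(A,\hat A)\le q$. There is a set $D\subseteq H\setminus S$ with $|D\cap\Occ|\le\rho_1q$ and $|D\cap\Vac|\le\rho_2q$ such that, whenever $S\subseteq R\subseteq H\setminus D$, the set $S$ is a union of components of $R$.
\end{lemma}

\begin{proof}
Let $M$ be the set of agents who move, and let $T$ be the set of agents outside $M$ who list a house of $S$. Then $|T|\le2qd$. Build $D$ as follows.
\begin{enumerate}
\item For each $i\in M$, add $L_i\setminus S$.
\item For each $i\in T$, add $\hat A(i)$. This house is not in $S$.
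\item For each $i\in T$ who prefers some house of $\Occ\setminus S$ to $\hat A(i)$, add one such house.
\item For every other $i\in T$, add all houses of $\Vac\setminus S$ that she prefers to $\hat A(i)$.
\end{enumerate}
Steps 1--3 add at most $qd+2qd+2qd$ occupied houses. Steps 1 and 4 add at most $qd+2qd^2$ vacant houses.

Let $S\subseteq R\subseteq H\setminus D$. It suffices to show that a scope $\sigma(i)$ that meets $S$ is contained in $S$. Since $\sigma(i)\subseteq K_i$, we have $i\in M\cup T$. If $i\in M$, Step~1 gives $K_i\cap R\subseteq S$. If $i\in T$, she is immobile by Step~2. Step~3 did not apply to her, since she would then be stuck and have an empty scope. So every house outside $S$ that she prefers to $\hat A(i)$ is vacant and was added in Step~4. Again $\sigma(i)\subseteq S$.
\end{proof}

For a component $C$, let $N_C=\{i:\hat A(i)\in C\}$ and $n_C=|N_C|$. Let $J_C$ be the set of agents whose scope is a nonempty subset of $C$. It consists of $N_C$ and some immobile agents.

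\begin{definition}[Plans]\label{def:plan}
A \emph{plan} for $C$ is a pair $(Z_C,\mu)$ of one of two kinds.
\begin{itemize}
\item The \emph{idle} plan has $Z_C=C\cap\Occ$ and $\mu=\hat A$ on $N_C$. Its \emph{size} is $0$.
\item An \emph{active} plan has $C\cap\Vac\subseteq Z_C\subseteq C$. The map $\mu$ sends each $i\in N_C$ to a house of $L_i\cap Z_C$ or, in the open model only, to $\bot$. No house is used twice. Its size is $n_C$.
\end{itemize}
The \emph{balance} of the plan is $|Z_C|-n_C$. Put $\mu(i)=\hat A(i)$ for immobile agents, and let
\[
\eta_i=\sum_{h\in Z_C\cup(\Occ\setminus R)}w_i(h,\mu(i))\qquad(i\in J_C).
\]
The \emph{cost} of the plan is the number of $i\in J_C$ with $\eta_i>0$.

A \emph{selection} consists of one plan per component. It is \emph{admissible} if the sizes sum to at most $q$ and the balances sum to $0$. Its \emph{value} is its total cost plus the number of stuck agents. Its \emph{occupied set} is $W=(\Occ\setminus R)\cup\bigcup_CZ_C$.
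\end{definition}

\begin{lemma}\label{lem:plans}
Let $R\subseteq H$.
\begin{enumerate}
\item[(a)] From an admissible selection one can compute, in polynomial time, an allocation $A$ with $\dist(A,\hat A)\le q$ in which only mobile agents move, $A(N)=W$, and $\envy_i(A)\le\eta_i$ whenever $\sigma(i)\ne\emptyset$. Moreover, $\Envy(A)$ is at most the value of the selection.
\item[(b)] Suppose that $\dist(A,\hat A)\le q$ and that the footprint $S$ of $A$ is a union of components. Then some admissible selection has $W=A(N)$, and $\eta_i=\envy_i(A)$ whenever $\sigma(i)\ne\emptyset$. Its value is $\Envy(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with two observations. Let $i\in J_C$, and let $h\in R\setminus C$. As $h\notin\sigma(i)$, either $h\notin L_i$, or $i$ is immobile and does not prefer $h$ to $\mu(i)=\hat A(i)$. Hence $w_i(h,\mu(i))=0$, and
\begin{equation}\label{eq:eta}
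\eta_i=\sum_{h\in W}w_i(h,\mu(i)).
\end{equation}
Next, take any allocation that uses only houses of $\Occ\cup R$ and moves only mobile agents. A stuck agent is envious in it. Any other agent with empty scope prefers no house of $\Occ\cup R$ to her own, and is not envious. So in both parts the last sentence follows from the rest.

(a) The number of houses in $\bigcup_CZ_C$ not used by $\mu$ equals the total balance plus the number of agents sent to $\bot$. The total balance is $0$, so we can give these houses to these agents bijectively. Give every other agent $\mu(i)$. This is an allocation with $A(N)=W$, and in the closed model it respects the lists. Only agents in $N_C$ for a component $C$ with an active plan can move, so $\dist(A,\hat A)\le q$. Replacing $\bot$ by a house cannot increase $w_i$, so \eqref{eq:eta} gives $\envy_i(A)\le\eta_i$.

(b) Use the idle plan for components disjoint from $S$. For $C\subseteq S$ let $Z_C=A(N)\cap C$, which contains $C\cap\Vac$. For $i\in N_C$ let $\mu(i)=A(i)$ if $A(i)\in L_i$, and $\mu(i)=\bot$ otherwise. In the first case $A(i)\in L_i\cap S\subseteq\sigma(i)\subseteq C$, so this is an active plan. Let $M$ be the set of agents who move. The sizes sum to $|M|\le q$. The balances sum to $|A(N)\cap S|-|M|=0$, since exactly the agents of $M$ hold houses of $S$. Nothing changes outside $S$, so $W=A(N)$. Finally $w_i(\cdot,\mu(i))=w_i(\cdot,A(i))$ for every $i$, and \eqref{eq:eta} gives $\eta_i=\envy_i(A)$.
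\end{proof}

The deterministic algorithm uses a cover-free family. Since an overhead of $2^{o(\rho q)}$ would be too large for us, we prove the required bound in Appendix~\ref{app:derand}.

\begin{lemma}\label{lem:family}
Given a set $U$ and positive integers $q$ and $\rho$, one can list subsets of $U$, in total time $2^{O(q)}\rho^q(|U|+\rho q)^{O(1)}$ and space $(|U|+\rho q)^{O(1)}$, with the following property. For all disjoint $P,Q\subseteq U$ with $|P|\le q$ and $|Q|\le\rho q$, some listed set contains $P$ and is disjoint from $Q$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the time of a round. An admissible selection uses active plans only for components with $n_C\le q$. Such a component has at most $2^q$ choices of $Z_C$. Once $Z_C$ is fixed, $\eta_i$ depends only on $\mu(i)$. So a cheapest $\mu$, if any exists, is a minimum-cost bipartite matching covering $N_C$, where in the open model each agent has a private copy of $\bot$. We keep one cheapest active plan per balance. We then process the components in turn, storing the least cost for each total size in $\{0,\dots,q\}$ and each total balance in $\{-m,\dots,m\}$. A round therefore takes time $O^*(2^q)$ and polynomial space.

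By Lemma~\ref{lem:plans}(a), every round returns an allocation within the budget. We accept if some round returns one with at most $\Envy(\hat A)-k$ envious agents, so we never accept wrongly. Let $A^*$ minimize $\Envy$ within the budget. Let $S$ be its footprint and $D$ the set from Lemma~\ref{lem:guard}. If $S\subseteq R\subseteq H\setminus D$, then Lemmas~\ref{lem:guard} and~\ref{lem:plans} show that the round returns an optimal allocation.

Since $(1-\frac1{\rho+1})^\rho\ge1/e$, this event has probability at least
\[
\big(e^2(\rho_1+1)(\rho_2+1)\big)^{-q}\ge(24e^2d^3)^{-q}.
\]
Thus $\lceil(24e^2d^3)^q\rceil$ rounds succeed with probability at least $1-1/e$. As $48e^2<355$, the randomized bound follows.

For the deterministic bound, apply Lemma~\ref{lem:family} to $\Occ$ with $\rho_1$ and to $\Vac$ with $\rho_2$. Let $R$ range over all unions of one set from each list. Some $R$ satisfies $S\subseteq R\subseteq H\setminus D$, and the total time is $O^*(2^{O(q)}(\rho_1\rho_2)^q)=O^*(2^{O(q)}d^{3q})$.
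\end{proof}

\begin{remark}
Suppose that no agent prefers a vacant house to her own, as is the case when $\hat A$ is Pareto optimal. Then Step~4 in Lemma~\ref{lem:guard} adds nothing. We may take $\rho_2=d$, and the time becomes $O^*(2^{O(q)}d^{2q})$.
\end{remark}

Changing the scopes and costs gives the following strengthening of~\cite[Theorem~3.11]{HRS}. The proof is in Appendix~\ref{app:other}.

\begin{theorem}\label{thm:other}
In both models, with ordinal or cardinal preferences, one can deterministically minimize $\Tot(A)$ subject to $\dist(A,\hat A)\le q$ in time $O^*(2^{O(q)}d^{2q})$, and $\Mx(A)$ in time $O^*(2^{O(q)}d^{4q})$.
\end{theorem}

\section{Limits of Refinement: Reductions from Clique}

In this section an \emph{observer of} a set of houses is an agent who initially holds a private house, listed by nobody else. She lists the given houses in an arbitrary strict order, followed by her private house. If she does not move, she is envy-free exactly when all the given houses are vacant.

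\subsection{Dependence on the Degree}

\begin{theorem}\label{thm:w1}
In both models, \ER{} with strict lists is W[1]-hard in $q$, even if (a) every agent lists at most three houses, or (b) every house is listed by at most four agents.
\end{theorem}

\begin{proof}
Let $\Gamma$ be an instance of $\kappa$-\Clique{} with $\kappa\ge4$. We use the inequality
\begin{equation}\label{eq:binom}
\binom\kappa2-\binom t2=\frac{(\kappa-t)(\kappa+t-1)}2>\kappa-t\qquad(0\le t<\kappa).
\end{equation}

(a) For each vertex $v$, create a vacant house $y_v$ and an agent who holds $x_v$ and lists $y_v\succ x_v$. For each edge $uv$, create an observer of $\{x_u,x_v\}$. Initially, exactly the observers are envious. Set $q=\kappa$ and $k=\binom\kappa2$. Given a clique, moving the holder of $x_v$ to $y_v$ for each of its vertices lowers $\Envy$ by $k$.

Conversely, take a solution that leaves $t$ houses $x_v$ vacant. At most $\kappa-t$ observers move. So the decrease is at most $\kappa-t$ plus the number of edges among these $t$ vertices. By \eqref{eq:binom}, $t=\kappa$ and the vertices form a clique.

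(b) For each edge $f$, create a vacant house $y_f$, an agent who holds $x_f$ and lists $y_f\succ x_f$, and three observers of $\{x_f\}$. For each vertex $v$, create an observer of $\{y_f:v\in f\}$. Set $q=\binom\kappa2$ and $k=3q-\kappa$. Given a clique, moving the holder of $x_f$ to $y_f$ for each of its edges lowers $\Envy$ by $k$.

Conversely, take a solution that leaves $t\le q$ houses $x_f$ vacant. Then at least $t$ houses $y_f$ are occupied. Let the edges of the occupied houses $y_f$ have $u$ endpoints in total, so that $t\le\binom u2$. At most $q-t$ observers move, so the decrease is at most $3t-u+(q-t)$. Therefore $u+2(q-t)\le\kappa$. If $u<\kappa$, then \eqref{eq:binom} gives $q-t>\kappa-u$, a contradiction. So $u=\kappa$ and $t=q$, and these edges form a clique.
\end{proof}

\begin{corollary}\label{cor:base}
Let $f$ be computable, and let $g:\mathbb N\to\mathbb N_{\ge1}$ be computable, nondecreasing and unbounded. Unless $\mathrm{FPT}=\mathrm{W[1]}$, no deterministic algorithm solves \ER{} in time $O^*(f(q)\,d^{q/g(d)})$, in either model.
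\end{corollary}

\begin{proof}
If $g(d)\ge q$, then $d^{q/g(d)}\le d\le n+m$. Otherwise $d$ is bounded by a computable function of $q$. So the algorithm would be FPT in $q$ alone, and Theorem~\ref{thm:w1} applies.
\end{proof}

\subsection{The Exponent Three}

\begin{theorem}\label{thm:three}
Let $\gamma>0$. Suppose that \ER{} in the open model, with strict lists, can be solved in time $O^*(f(q)\,d^{\gamma q})$. Then for every fixed $\kappa=3q^2$ with $q\ge2$, $\kappa$-\Clique{} can be solved in randomized time $O(\nu^{\gamma\kappa/3+c\sqrt\kappa})$, where $c$ does not depend on $\kappa$.
\end{theorem}

Each vacated house will encode $q$ vertices, and each newly occupied house $2q$ vertices. The new houses come from $q$ groups of about $d^2$ houses each, and we must force one choice per group although no agent can list a whole group. Following the idea of~\cite{KM}, we use polynomials with different leading coefficients. Constants hidden by $O(\cdot)$ in this subsection may depend on $q$, except in exponents.

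\begin{lemma}\label{lem:parabola}
Let $s>q$ be an odd prime. Fix $b_1,\dots,b_q\in\F_s$, and choose $c_1,\dots,c_q\in\F_s$ independently and uniformly. With probability $2^{-\binom q2}-O(s^{-1/2})$, every two of the parabolas $\{(t,jt^2+b_jt+c_j):t\in\F_s\}$, $j\in[q]$, share two points and no three share a point.
\end{lemma}

\begin{proof}
Parabolas $j$ and $l$ share two points exactly when $\delta_{jl}=(b_j-b_l)^2-4(j-l)(c_j-c_l)$ is a nonzero square. Let $\chi$ be the quadratic character. The indicator that this holds for all pairs equals $\prod_{j<l}(1+\chi(\delta_{jl}))/2$, unless some $\delta_{jl}$ is zero, which has probability $O(1/s)$.

Expand the product. In a nonconstant term pick a factor $\chi(\delta_{jl})$, and fix all variables except $c_j$ and $c_l$. The expectation of the product of characters becomes
\[
s^{-2}\sum_{c_j,c_l}\alpha(c_j)\beta(c_l)\chi(\delta_{jl})\qquad\text{with }|\alpha|,|\beta|\le1 .
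\]
The matrix $(\chi(\delta_{jl}))_{c_j,c_l}$ is circulant. Its eigenvalues are Gauss sums up to unit factors, so its norm is at most $\sqrt s$. Hence the expectation has absolute value at most $s^{-1/2}$. Finally, three given parabolas agree at a given $t$ with probability $s^{-2}$, so some three share a point with probability $O(1/s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $\Gamma$ be the input graph. We may assume that $\nu$ is large and that $\Gamma$ has a $2q$-clique. Two vertex sets are \emph{joined} if every vertex of one is adjacent to every vertex of the other; joined sets are disjoint. Choose a prime $s$ with $\nu^q\le s\le2\nu^q$.

\emph{Houses.} Let $\mathcal X$ contain one house for each $q$-clique. Let $\mathcal Y=\mathcal Y_1\cup\dots\cup\mathcal Y_q$, where each group $\mathcal Y_j$ contains its own house for each $2q$-clique. We also regard houses as vertex sets. Choose $\xi_1,\dots,\xi_q\in\F_s$ independently and uniformly. Give the houses of $\mathcal Y_j$ distinct fixed pairs $(b,c)\in\F_s^2$, and associate with each the parabola of $jt^2+bt+c+\xi_j$. Two houses share at most one point if they are in the same group, and at most two otherwise.

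\emph{Tests.} A test is a pair $(P,Q)$ with $P\subseteq\mathcal X$ and $Q\subseteq\mathcal Y$. A \emph{choice} is a pair of sets $X\subseteq\mathcal X$ and $Y\subseteq\mathcal Y$, each of size $q$. It \emph{passes} the test if $P\subseteq X$ and $Q\cap Y=\emptyset$. Create the following tests.
\begin{enumerate}
\item For each joined pair $x,x'\in\mathcal X$, create $(\{x,x'\},\emptyset)$.
\item For each $x\in\mathcal X$, partition the houses of $\mathcal Y$ not joined to $x$ into at most $qs$ sets $Q$ of size at most $s$, and create $(\{x\},Q)$ for each.
\item For each point $p\in\F_s^2$, create $\Lambda=2q^4\nu$ copies of $(\emptyset,Q_p)$, where $Q_p$ is the set of houses whose parabola contains $p$.
\item For each point $p$, each $j<l$, and each ordered pair $(u,v)$ of adjacent vertices, create
\[
\big(\emptyset,\ \{y\in Q_p\cap\mathcal Y_j:u\in y\}\cup\{y\in Q_p\cap\mathcal Y_l:v\in y\}\big).
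\]
\end{enumerate}
Then add tests $(\{x\},\emptyset)$ and $(\emptyset,\{y\})$ until, for a common $\ell=O(s\nu)$, each $x$ has exactly $\ell$ tests with $P=\{x\}$ and each $y$ lies in exactly $\ell$ tests with $P=\emptyset$. Every test has $O(s)$ houses, and every house lies in at most $B=O(s\nu)$ tests.

Write $z^+=\max\{z,0\}$, and use brackets for indicators. For $|P|=2,1,0$ respectively, the indicator of passing is
\[
[P\subseteq X],\qquad [P\subseteq X]-[P\subseteq X,\ Q\cap Y\ne\emptyset],\qquad 1-|Q\cap Y|+(|Q\cap Y|-1)^+ .
\]
Call the last term of each expression, with its sign, the \emph{bonus} of the test. The padding tests have bonus $0$. Let $n_0$ be the number of tests with $P=\emptyset$. The remaining terms sum to $q\ell+n_0-q\ell$. So a choice passes $n_0$ tests plus its total bonus.

\emph{The largest bonus.} Tests of type 1 have total bonus at most $\binom q2$, with equality exactly when the members of $X$ are pairwise joined. Tests of type 2 have total bonus at most $0$, with equality exactly when every $x\in X$ is joined to every $y\in Y$.

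Let $m_p=|Q_p\cap Y|$. Tests of type 3 have total bonus
\[
\Lambda\sum_p(m_p-1)^+\le\Lambda\sum_p\binom{m_p}2\le2\Lambda\binom q2 .
\]
Equality holds exactly when every two parabolas of $Y$ share two points and no three share a point. Call such a $Y$ \emph{regular}; it has one house $y_j$ in each group $\mathcal Y_j$.

A house lies in at most $2q^2\nu$ tests of type 4 for each of its points. So two houses lie together in at most $4q^2\nu$ such tests, and type 4 has total bonus at most $4q^2\nu\binom q2<\Lambda$. If $Y$ is not regular, types 3 and 4 together therefore give less than $2\Lambda\binom q2$. If $Y$ is regular, type 4 gives twice the number of adjacent pairs in $y_j\times y_l$, summed over $j<l$. This is at most $8q^2\binom q2$, with equality exactly when the members of $Y$ are pairwise joined.

Consequently the total bonus is at most $\theta=(1+2\Lambda+8q^2)\binom q2$. Equality holds exactly when $Y$ is regular and all $2q$ chosen houses are pairwise joined. Their union is then a clique with $3q^2$ vertices. Conversely, split a given $\kappa$-clique into $q$ houses of $\mathcal X$ and one house from each $\mathcal Y_j$. By Lemma~\ref{lem:parabola}, this choice has bonus $\theta$ with probability bounded below by a positive constant.

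\emph{Agents.} The houses of $\mathcal Y$ are vacant. Each $x\in\mathcal X$ is held by an agent who lists only $x$. Create an observer of $P\cup Q$ for each test, and $\Phi=q(B+1)+1$ further observers of $\{x\}$ for each $x\in\mathcal X$. Keep the budget $q$, and set $k=q\Phi+\theta$.

Take an allocation within the budget, and let $X$ be the set of vacant houses of $\mathcal X$. An agent who stops being envious has moved or lists a house of $X$. So if $|X|<q$, the decrease is at most $q+(q-1)(\Phi+B)<q\Phi$. If $|X|=q$, exactly the holders of $X$ move, and they occupy a set $Y\subseteq\mathcal Y$. They are not envious, and the observer of a test is envy-free exactly when $(X,Y)$ passes it. Initially $n_0$ observers were envy-free, so the decrease is $q\Phi$ plus the total bonus. In the open model every choice arises in this way. Hence we have a yes-instance exactly when some choice has bonus $\theta$.

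The instance has $d=O(\nu^{q+1})$ and $n+m=O(\nu^{3q+1})$. Building and solving a constant number of such instances takes time $O(\nu^{\gamma q(q+1)+O(q)})$, and $\gamma q^2=\gamma\kappa/3$.
\end{proof}

\section{Fixed Degree: A Reduction to Clique}

We now show that, for fixed $d$, fast clique algorithms carry over to our problem.

\begin{theorem}\label{thm:toclique}
For every $d$ there is a constant $c_d$ such that the following holds for every fixed $\kappa\ge4$, in both models. Given an instance of \ER{} of degree at most $d$, one can construct in time $O^*(2^{c_dq/\kappa})$ polynomially many graphs, each with $O(2^{c_dq/\kappa}m)$ vertices, such that the answer is yes exactly when one of them has a $\kappa$-clique. The polynomials and hidden constants depend on $d$ and $\kappa$.
\end{theorem}

\paragraph{Notations.}
Let $\mathcal G$ be the graph on $H$ in which two houses are adjacent if they lie in a common set $K_i$. Its maximum degree is at most $\Delta=d(d+1)$. Write $\mathcal N(\cdot)$ for closed neighborhoods in $\mathcal G$. Put $r=\lfloor\kappa/4\rfloor$ and $t=\lceil2q/r\rceil\le16q/\kappa+1$. Constants in $O(t)$ depend only on $d$.

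A \emph{patch} is a triple $(S,Z,\mu)$ with $Z\subseteq S\subseteq H$; we call $S$ its \emph{support}. The map $\mu$ sends each agent with $\hat A(i)\in S$ to a house of $L_i\cap Z$ or, in the open model only, to $\bot$, and uses no house twice. For other agents put $\mu(i)=\hat A(i)$. The \emph{gain} is $\Envy(\hat A)$ minus the number of agents $i$ who prefer a house of $Z\cup(\Occ\setminus S)$ to $\mu(i)$. A patch is \emph{successful} if $|S|\le2q$, $|Z|=|S\cap\Occ|\le q$, and its gain is at least $k$.

A successful patch exists exactly when the answer is yes. Indeed, as in Lemma~\ref{lem:plans}, a solution gives a successful patch on its footprint. Conversely, we may give the unused houses of $Z$ to the agents sent to $\bot$, which creates no further envy.

We encode a patch by labeling the houses. Houses outside $S$ are \emph{blank}. The label of $h\in S$ records whether $h\in Z$ and, if $h=\hat A(i)$, the value $\mu(i)$. A house has at most $2(d+1)$ nonblank labels. A labeling encodes a patch exactly when it is \emph{valid} at each $h\in S$: the holder of $h$, if any, is sent into $Z\cup\{\bot\}$, and at most one agent is sent to $h$. Validity at $h$ depends only on the labels in $\mathcal N(h)$.

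The contribution of agent $i$ to the gain depends only on the labels in $K_i$, and is zero if $K_i\cap S=\emptyset$. Otherwise credit it to the first house of $K_i\cap S$ in a fixed order. The gain becomes $\sum_{h\in S}g_h$, where $|g_h|\le d+1$ and $g_h$ depends only on the labels in $\mathcal N(h)$. It follows that a patch restricts to a patch on each connected component of $\mathcal G[S]$; we call these its \emph{parts}. Likewise, patches with disjoint, nonadjacent supports can be united, and their gains add.

\begin{lemma}\label{lem:cover}
In time $O^*(2^{O(t)})$ one can compute a family $\mathcal F$ of at most $(m+\kappa)2^{O(t)}$ sets, each of at most $2t$ houses, with the following property. If a successful patch exists, then the support of some successful patch is a disjoint union of $\kappa$ members of $\mathcal F$, possibly empty.
\end{lemma}

\begin{proof}
Let $a=2(d+1)\Delta^2$. A connected set of $u$ houses is traced, from any of its houses, by a walk of $2(u-1)$ steps. So at most $a^u$ patches have a connected support of size $u$ containing a given house. Call a patch \emph{small} if its support is nonempty, connected, and of size at most $t$. Its \emph{type} is $(|S|,|S\cap\Occ|,|Z|)$.

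For each type, scan the small patches in order of nonincreasing gain. Pick each one whose support is disjoint from those already picked for this type, and stop after $\pi=2q(\Delta+1)+1$ picks. A small patch is a \emph{candidate} if its support meets that of a picked patch of its type.

Suppose that a small part of a successful patch is not a candidate. Then the scan stopped before reaching it. So $\pi$ picked patches of its type, with disjoint supports, have at least its gain. One of them avoids the closed neighborhood of the other parts. Substituting it keeps the patch successful and leaves the other parts unchanged. We may therefore assume that all small parts are candidates.

There are at most $(u+1)^2\pi ua^u$ candidates with $u$ houses. Give each of them mass $(2a)^{-u}$. The total mass is at most $\pi\sum_{u\ge1}u(u+1)^22^{-u}=40\pi$. So we can split the candidates greedily into $r$ classes, each of mass at most $40\pi/r+1=O(t)$.

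A \emph{bundle} is a set of candidates from one class whose support sizes sum to at most $2t$. The product of the masses in a bundle is at least $(2a)^{-2t}$. The sum of such products over all subsets of a class is $\prod(1+\text{mass})\le e^{O(t)}$. Hence each class has $2^{O(t)}$ bundles, and they can be listed by backtracking. Let $\mathcal F$ contain the union of the supports in each bundle, every connected set of at most $t$ houses, and all subsets of these sets.

It remains to cover the support of our patch. Within each class, pack the small parts into bundles, closing a bundle once it has at least $t$ houses. If the small parts have $u_0$ houses in total, this uses at most $u_0/t+r$ bundles. A part with $u>t$ houses is covered by at most $\lceil2u/t\rceil\le3u/t$ connected sets of size at most $t$, obtained by cutting a walk that traces it. Altogether we use at most $6q/t+r\le4r\le\kappa$ sets. As $\mathcal F$ is closed under subsets, we can make them disjoint and pad with empty sets.
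\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:toclique}]
A \emph{view} is a set $F\in\mathcal F$ with a labeling of $\mathcal N(F)$ that is nonblank and valid at every house of $F$. There are at most $(m+\kappa)2^{O(t)}$ views. The \emph{record} of a view is
\[
\Big(|F|,\ |F\cap\Occ|,\ |F\cap Z|,\ \sum_{h\in F}g_h\Big).
\]
Its \emph{boundary} is the number of edges of $\mathcal G$ from $F$ to houses outside $F$ that are nonblank in the view.

Guess $\kappa$ records whose sum meets the numerical conditions for a successful patch. Guess also integers $0\le b_{jl}=b_{lj}\le2q\Delta$ for distinct $j,l\in[\kappa]$. There are polynomially many guesses. For each, build a $\kappa$-partite graph. Its $j$th class consists of the views with the $j$th record and with boundary $\sum_{l\ne j}b_{jl}$. Views in classes $j$ and $l$ are adjacent if their sets are disjoint, exactly $b_{jl}$ edges of $\mathcal G$ run between these sets, and their labelings agree wherever both are defined.

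A successful patch as in Lemma~\ref{lem:cover} gives a $\kappa$-clique for the appropriate guess. Conversely, take a $\kappa$-clique, with sets $F_1,\dots,F_\kappa$. Label each $F_j$ as in its view, and leave the houses outside $S=\bigcup_jF_j$ blank. The $j$th view agrees with this labeling on $\mathcal N(F_j)\cap S$. There are $\sum_{l\ne j}b_{jl}$ edges from $F_j$ to $S\setminus F_j$, and these exhaust the boundary of the view. So the view is blank on $\mathcal N(F_j)\setminus S$. Every view is thus a restriction of the global labeling. This labeling therefore encodes a patch, and the records show that it is successful.
\end{proof}

\begin{corollary}
Suppose that for every $\delta>0$ there are infinitely many $\kappa$ for which $\kappa$-\Clique{} can be solved in time $O(\nu^{\delta\kappa})$. Then for all fixed $d$ and $\varepsilon>0$, \ER{} can be solved in time $O^*((1+\varepsilon)^q)$, where the polynomial depends on $d$ and $\varepsilon$.
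\end{corollary}

\begin{proof}
Choose $\delta$ with $2^{c_d\delta}\le1+\varepsilon$ and a corresponding $\kappa\ge\max\{4,1/\delta\}$. Apply the clique algorithm to each graph from Theorem~\ref{thm:toclique}.
\end{proof}

\section{Conclusion}

The fairest allocation within $q$ moves of a given one can be found at a cost of a factor $O(d^3)$ per move, when fairness is measured by the number of envious agents. Corollary~\ref{cor:base} shows that a polynomial factor is the right order unless $\mathrm{FPT}=\mathrm{W[1]}$. We have not determined the best exponent. Theorem~\ref{thm:three} relies on moves to unlisted houses, so an elementary algorithm may do better in the closed model. It also remains open whether algebraic clique algorithms lower the exponent when $d$ is part of the input.

\appendix
\section{Deferred Proofs from Section~\ref{sec:alg}}

\subsection{Derandomization}\label{app:derand}

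\begin{proof}[Proof of Lemma~\ref{lem:family}]
Let $B$ be the power of two with $4\rho q\le B<8\rho q$. Let $\F$ be the smallest field of characteristic two with at least $\max\{|U|,B\}$ elements, and regard $U$ as a subset of $\F$. Fix an $\F_2$-linear surjection $\lambda:\F\to\F_2^{\log_2B}$ and distinct elements $\gamma_1,\dots,\gamma_{4q}\in\F$. A \emph{seed} $(\alpha,\beta)\in\F^2$ defines the hash functions
\[
\phi_j(x)=\lambda\big((\alpha+\gamma_j\beta)x\big),\qquad j\in[4q].
\]
Let $\tau=\lfloor\log_2q\rfloor+1$ and $p_0=q$. For $t\in[\tau]$ put $p_t=\lfloor p_{t-1}/2\rfloor$ and $r_t=p_{t-1}-p_t\ge1$. Then $p_\tau=0$ and $\sum_tr_t=q$. We list the sets
\[
\bigcup_{t\in[\tau]}\{x\in U:\phi_{j_t}(x)\in E_t\}
\]
for all seeds, all $j_1,\dots,j_\tau\in[4q]$, and all sets $E_t$ of at most $r_t$ hash values.

\emph{Correctness.} Fix $P$ and $Q$. Say that $j$ \emph{spoils} $x\in P$ if $\phi_j(x)\in\phi_j(Q)$. For a uniform seed, the multipliers $\alpha+\gamma_j\beta$ are uniform and pairwise independent. So the events ``$j$ spoils $x$'' are pairwise independent, each with probability at most $|Q|/B\le1/4$. The number of indices that spoil $x$ has mean at most $q$ and variance at most $3q/4$. By Chebyshev's inequality it reaches $2q$ with probability at most $3/(4q)$. By a union bound, there is a seed for which every $x\in P$ is spoiled by fewer than half of the indices. Fix this seed.

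Suppose that before step $t$ a set $P'\subseteq P$ with $|P'|\le p_{t-1}$ is uncovered. By averaging, some $j_t$ spoils at most $\lfloor|P'|/2\rfloor\le p_t$ of its elements. Let $E_t$ consist of the hash values of $r_t$ unspoiled elements of $P'$, or of all of them if there are fewer. This covers no element of $Q$ and leaves at most $p_t$ elements of $P$ uncovered. After step $\tau$, all of $P$ is covered.

\emph{Size.} The list has length at most
\[
|\F|^2(4q)^\tau\prod_t(eB/r_t)^{r_t}\le|\F|^2(4q)^\tau(8e\rho)^q\prod_t(q/r_t)^{r_t}.
\]
Since $\ln z\le\sqrt z$ and $r_t\le2^{1-t}q$, we have $\sum_tr_t\ln(q/r_t)\le\sum_t\sqrt{qr_t}\le4q$. Also $(4q)^\tau=2^{O(q)}$. This gives the time bound. Each set is generated directly from its parameters, which gives the space bound.
\end{proof}

\subsection{Other Measures of Envy}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
Apart from its claims about the value, Lemma~\ref{lem:plans} uses only two properties of scopes. A mobile agent has scope $K_i\cap R$, and a nonempty scope of an immobile agent contains every red house that she prefers to her own. Both modifications below keep these properties. Let $S$, $M$ and $T$ be as in the proof of Lemma~\ref{lem:guard}, for an optimal allocation.

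For $\Tot$, give every immobile agent the empty scope. Define the cost of a plan as
\[
\sum_{i\in N_C}\eta_i+\sum_{h\in Z_C}\ \sum_{i\text{ immobile}}w_i(h,\hat A(i)).
\]
The remaining envy is that of immobile agents towards $\Occ\setminus R$, which does not depend on the selection. Add it to the total cost to define the value. Lemma~\ref{lem:plans} then holds with $\Tot$ in place of $\Envy$, and a cheapest $\mu$ is again a minimum-cost matching. Steps 1 and 2 of Lemma~\ref{lem:guard} already make $S$ a union of components. They give $|D|\le3dq$, so we take $\rho_1=\rho_2=3d$.

For $\Mx$, give every agent the scope $K_i\cap R$. An agent with empty scope keeps her initial envy. Let the cost of a plan be $\max_{i\in J_C}\eta_i$. Let the value be the maximum of the costs and of the envy of the agents with empty scope. Lemma~\ref{lem:plans} then holds with $\Mx$ in place of $\Envy$. A cheapest $\mu$ is a bottleneck matching, and the dynamic program takes maxima instead of sums. Put $D=\bigcup_{i\in M\cup T}K_i\setminus S$. If $S\subseteq R\subseteq H\setminus D$, every scope that meets $S$ lies in $S$. As $|D|\le qd+2qd(d+1)\le5d^2q$, we take $\rho_1=\rho_2=5d^2$.

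In both cases the proof of Theorem~\ref{thm:main} gives time $O^*(2^{O(q)}(\rho_1\rho_2)^q)$.
\end{proof}

\end{document}
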